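# Determination of exact solutions from approximate solutions in unimodular linear programming and integral complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno, Saigal and Orlin showed that a feasible solution of a unimodular linear program with integer data rounds to the optimal vertex if the optimum is unique and the duality gap is below $\frac12$. We extend their theorem to linear complementarity problems with integer data and a positive semidefinite matrix. If the principal minors are at most $\Delta\ge1$, a feasible point with gap $\varepsilon\le1$ lies within $2\sqrt{\Delta\varepsilon}$ of a solution in the maximum norm. For a skew-symmetric matrix and any gap, the distance is at most $\sqrt\Delta\,\varepsilon$. Both bounds are attained when $\Delta$ is a square. We give versions for nonnegative points with a small residual and, one coordinate at a time, for $P_*(\kappa)$-matrices. For unimodular linear programs we also find the exact worst-case distance to an integral optimal solution. This last result covers nonnegative primal-dual pairs with any gap whose $\ell_1$-distances from the primal and dual equations are each below 1.

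*Key words:* Linear programming, linear complementarity, principally unimodular, error bound, rounding, interior point methods.

## 1. Introduction

Our subject is the linear complementarity problem

$$\text{(LCP)}\qquad v=Mu+q,\qquad u\ge0,\quad v\ge0,\quad u^Tv=0,$$

where the $n\times n$ matrix $M$ and the vector $q$ are integral. Linear and convex quadratic programs lead to problems in which $M$ is positive semidefinite, though not necessarily symmetric. An interior point method returns a point with a positive gap $\varepsilon=u^Tv$, and we ask what this point reveals about an exact solution.

Mizuno, Saigal and Orlin [15] answered this question for feasible solutions of unimodular linear programs. If a coordinate is at distance less than $1-\varepsilon$ from an integer, some optimal solution takes that value [15, Theorem 2]. Hence a unique optimum is found by rounding when $\varepsilon<\frac12$ [15, Corollary 3]. If the optimal set has dimension $d$, all coordinates at distance less than $(1-\varepsilon)/(1+d)$ from an integer can be rounded together [15, Theorem 4]. Their proofs rest on the integrality of the feasible region.

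We show that the first two statements need no such integrality, and that only the *principal* minors of $M$ matter. Let $\Delta$ be the largest of them, the empty minor being 1, and put

$$\psi(\varepsilon)=2\sqrt\varepsilon\quad(\varepsilon\le1),\qquad \psi(\varepsilon)=1+\varepsilon\quad(\varepsilon\ge1).$$

Our main result (Theorem 3) bounds the maximum-norm distance from a feasible point to the solution set by

$$\sqrt\Delta\,\psi(\varepsilon)\ \text{ if $M$ is positive semidefinite},\qquad \sqrt\Delta\,\varepsilon\ \text{ if $M$ is skew-symmetric}.\tag{1}$$

Unimodular linear programs give skew-symmetric matrices with $\Delta=1$, and we recover Theorem 2 and Corollary 3 of [15] with the same constants. Within the setting of [15], we also extend their Theorem 4 to arbitrary gaps and to pairs that violate the equations by less than 1. The resulting bound is attained for all values of its parameters (Theorems 5 and 6).

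The closest earlier bound is that of Mangasarian and Shiau [14], which has the order $\varepsilon+\sqrt\varepsilon$ with a constant depending on $M$ and $q$. Chen and Xiang [4] give error bounds for $P$-matrices. Kojima, Megiddo, Noma and Yoshise [12] recover an exact solution at gap $2^{-O(L)}$, where $L$ is the input length. Illés, Peng, Roos and Terlaky [11] do so in terms of condition numbers of the instance, and [13] contains a recent treatment of termination. Integral solutions for principally unimodular matrices were studied by Cunningham and Geelen [7] and by Chandrasekaran, Kabadi and Sridhar [3].

The proximity theorems of linear programming [5, 10] use all subdeterminants or the circuit imbalance. Their circuit decomposition argument readily gives the second bound in (1) for linear programs, and we do not claim that case as new. For a general skew-symmetric matrix, however, these quantities can be exponential in $n$ while $\Delta=1$ (Example 7). Rounding with no objective function corresponds to Doerr's bound on linear discrepancy [9].

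Section 2 fixes the notation and lists the known facts that we use. Section 3 proves the bounds and shows when they are attained. Section 4 contains some final remarks.

## 2. Notation and definitions

Write $w=(u,v)\in\mathbb R^{2n}$ and $H=(-M,I)$, so that the equations read $Hw=q$. A point is *feasible* if $Hw=q$ and $w\ge0$. The solution set is $S=S(q)$. Let $j'=j\pm n$ be the index complementary to $j$, and define $\tilde w$ by $\tilde w_j=w_{j'}$. The $n$ numbers $w_iw_{i'}$ are the *products* of $w$, and $\pi(w)$ is their sum. We make two standing assumptions.

**Assumption 1.** $M$ and $q$ are integral.

**Assumption 2.** $M$ is a $P_*(\kappa)$-matrix [12]. That is, with $h=1+4\kappa\ge1$ and $\varphi(t)=\max\{t,ht\}$,

$$\sum_{i=1}^n\varphi(g_ig_{i'})\ge0\qquad\text{for all } g\in\ker H.\tag{2}$$

For $h=1$ this says that $M$ is positive semidefinite, and for such matrices we always take $h=1$.

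Let $w,\hat w$ be two solutions for the same real right-hand side. All products of $w-\hat w$ are nonpositive, so (2) gives $w_j\hat w_{j'}=0$ for every $j$. Call a set a *transversal* if it contains exactly one index of each complementary pair. It follows that every nonempty solution set has the form

$$S(q)=\{w\ge0:\ Hw=q,\ w_j=0\text{ for } j\notin J\}\tag{3}$$

for some transversal $J$. The principal minors of $M$ are nonnegative [12], and they are the numbers $|\det H_J|$ for transversals $J$.

A *basis* is a transversal $B$ with $H_B$ nonsingular. For $k\in B$, let $y^k$ be the row of $H_B^{-1}H$ indexed by $k$. Let $g^k$ be the vector of $\ker H$ that is supported on $B\cup\{k'\}$ and has $g^k_{k'}=1$. Put

$$m_{ik}=g^k_i=-y^i_{k'}\qquad(i,k\in B).$$

Every $g\in\ker H$ equals $\sum_{k\in B}g_{k'}g^k$, and then $\pi(g)=\sum_{i,k}m_{ik}g_{i'}g_{k'}$. By (2), $m_{kk}\ge0$.

We call $(B,k)$ *singular* if $m_{kk}=0$. In that case let $\bar y=\lambda y^k$, with $\lambda>0$, be the multiple of $y^k$ whose entries are coprime integers. Since $H$ contains an identity matrix, $\bar y=H^Tp$ for a vector $p$ of coprime integers. For any right-hand side $\hat q$ we have $p^T\hat q=\lambda(H_B^{-1}\hat q)_k$. Taking maxima over all bases, define

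$$\rho=\max m_{kk},\qquad \eta=\max\{1,|m_{ik}|\},\qquad \gamma=\max_{(B,k)\text{ singular}}\|\bar y\|_\infty,$$

with $\gamma=0$ if no pair is singular.

We also consider the programs

$$\text{(P)}\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}.$$

Here the data are integral and $A$ is unimodular: it has full row rank and its maximal minors lie in $\{0,\pm1\}$. For a column basis $I$ with complement $N$, the matrix $\bar A=A_I^{-1}A_N$ is totally unimodular. The optimality conditions form an (LCP) with integral $q$ and

$$u=(x_N,z_I),\qquad v=(z_N,x_I),\qquad M=\begin{pmatrix}0&\bar A^T\\-\bar A&0\end{pmatrix}.$$

Its gap is $x^Tz$. Its nonzero principal minors are squares of minors of $\bar A$, so $\Delta=1$.

We use three known facts. A nonzero vector of a subspace is *elementary* if its support is minimal.

**(F1)** For every real $\hat q$ there is a basis $B$ such that either $H_B^{-1}\hat q\ge0$, or some $k\in B$ has $y^k\ge0$ and $(H_B^{-1}\hat q)_k<0$. This is the finiteness of the criss-cross method for sufficient matrices [8], which are exactly the $P_*$-matrices [18]. In the second case $(B,k)$ is singular and no feasible point exists.

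**(F2)** Every vector of a subspace $V$ is a sum of elementary vectors of $V$ that conform to it in sign. An affine space $\hat x+V$ meets a nonempty compact box $Q$ if and only if $a^T\hat x\le\max_{x\in Q}a^Tx$ for every elementary $a\in V^\perp$ [16].

**(F3)** For unimodular $A$, the elementary vectors of $\ker A$, and of the row space of any column submatrix, are multiples of $\{0,\pm1\}$-vectors. The system $Ax=b$ with integral bounds on $x$ has only integral vertices [10, 17].

## 3. The main results

Lemma 1 bounds $\rho$, $\eta$ and $\gamma$ in terms of the principal minors. Theorem 2 compares the value of a linear function at an approximate solution with its values on $S$. Theorem 3 turns this into a distance bound, and Corollary 4 gives the rounding rules. Theorem 5 is the sharper statement for unimodular linear programs. Theorem 6 gives the matching lower bounds.

Parts (a) and (b) of the lemma are standard properties of sufficient matrices (cf. [6, 8]). We include their short proofs.

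**Lemma 1.** (a) *If $I$ contains no complementary pair and the columns of $H_I$ are independent, then $I$ is contained in a basis.*

(b) *If $(B,k)$ is singular, then $g^k$ and $\tilde y^k$ have the same sign pattern. They are equal if $M$ is positive semidefinite.*

(c) *We have $\rho\le\Delta$, $\gamma\le\Delta$ and $\eta\le3\sqrt h\,\Delta$. If $M$ is positive semidefinite, then $\gamma\le\sqrt\Delta$. If $M$ is skew-symmetric, then $\rho=0$ and $\eta\le\gamma$.*

**Proof.** (a) Suppose that $I$ misses the pair $\{j,j'\}$ and that neither index can be added without losing independence. Then some $g\in\ker H$ supported on $I\cup\{j,j'\}$ has $g_j=1$ and $g_{j'}=-1$. This contradicts (2).

(b) We must compare $m_{ik}$ with $-m_{ki}$ for $i\ne k$. The only possibly nonzero products of $tg^k+g^i$ are $tm_{ki}$ and $tm_{ik}+m_{ii}$. Letting $t\to\pm\infty$ in (2) gives

$$\varphi(m_{ki})+\varphi(m_{ik})\ge0,\qquad \varphi(-m_{ki})+\varphi(-m_{ik})\ge0.$$

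Hence $m_{ik}$ and $-m_{ki}$ have the same sign, and they are equal if $h=1$.

(c) Put $\delta=|\det H_B|\ge1$. By Cramer's rule, $\delta$ times a minor of $(m_{ik})$ is, up to sign, a maximal minor of $H$, and so an integer. For a principal minor it is the determinant of a transversal, and so at most $\Delta$ in absolute value. In particular $\rho\le\Delta$ and $|m_{ik}m_{ki}|\le2\Delta^2$.

For $i\neq k$, the vector $g^k-(m_{ik}/2\Delta)g^i$ has at most two nonzero products. They are bounded above by $-m_{ik}^2/4\Delta$ and $2\Delta$. By (2), $m_{ik}^2\le8h\Delta^2$, which bounds $\eta$.

Let $(B,k)$ be singular. The nonzero entries of $\delta g^k(y^k)^T$ have the forms $\delta$, $\delta m_{ik}$, $-\delta m_{kj}$ and $-\delta m_{ik}m_{kj}$. Since $m_{kk}=0$, the last is $\delta$ times a $2\times2$ minor, so all are integers. Therefore

$$\delta g^k(y^k)^T=\nu\,\bar g\bar y^T,$$

where $\bar g$ is the positive multiple of $g^k$ with coprime integer entries and $\nu$ is a positive integer. An entry in position $(j',j)$ is $0$, $\delta$, or $\delta$ times a principal $2\times2$ minor. Thus $|\bar g_{j'}\bar y_j|\le\Delta$. By (b), $\bar g_{j'}\ne0$ whenever $\bar y_j\ne0$, and $\bar g_{j'}=\bar y_j$ in the positive semidefinite case. Both bounds on $\gamma$ follow.

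If $M$ is skew-symmetric, then $\pi$ vanishes on $\ker H$, so every pair is singular and $\rho=0$. Also $\lambda=\bar y_k\ge1$, which gives $\eta\le\gamma$. □

Now let $w^0\ge0$ be given, not necessarily feasible, and put $\varepsilon=\pi(w^0)$. Let $R$ be the $\ell_1$-distance from $w^0$ to $\{w:Hw=q\}$, so that $R\le\|v^0-Mu^0-q\|_1$. When $\gamma R<1$, define

$$D=\eta R+\inf\Big\{\frac{h\varepsilon}\theta+\rho\theta:\ \theta>0,\ \gamma(R+\theta)<1\Big\}.\tag{4}$$

The next proof compares $w^0$ with an exact solution of a perturbed problem, in the spirit of Brøndsted and Rockafellar [2]. Integrality ensures that the linear function under study cannot jump while the perturbation is removed.

**Theorem 2.** *Let $w^0\ge0$ and $\gamma R<1$. Then $S\ne\emptyset$, and*

$$a^Tw^0\le\sup_{w\in S}a^Tw+D\tag{5}$$

*for every signed coordinate vector $a$. If $M$ is positive semidefinite, then (5) holds whenever $\|a\|_1\le1$.*

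**Proof.** Choose $s$ with $H(w^0+s)=q$ and $\|s\|_1=R$. If $S$ were empty, (F1) would give a singular pair with $\bar y\ge0$ and $p^Tq\le-1$. But $p^Tq=\bar y^T(w^0+s)\ge-\gamma R>-1$. So $S\ne\emptyset$, and we may assume that $\sigma=\sup_Sa^Tw$ is finite.

For the vectors $a$ in the statement, Lemma 1(b) gives

$$\operatorname{sign}(a^Tg^k)=\operatorname{sign}(\bar y^T\tilde a)\qquad\text{for every singular }(B,k).\tag{6}$$

Fix $\theta>0$ with $\gamma(R+\theta)<1$, and put

$$r=s+\theta\tilde a,\qquad q(t)=q-tHr\quad(0\le t\le1).$$

Omitting finitely many $\theta$ does not change the infimum in (4). We may therefore assume that $\bar y^Tr=0$ implies $\bar y^T\tilde a=0$ for every singular pair. For every such pair,

$$p^Tq(t)=p^Tq-t\,\bar y^Tr,\qquad p^Tq\in\mathbb Z,\qquad|\bar y^Tr|<1.\tag{7}$$

*Step 1: each $q(t)$ has a basis with $H_B^{-1}q(t)\ge0$.* Otherwise (F1) gives a singular pair with $\bar y\ge0$ and $p^Tq(t)<0$. Take $w^*\in S$. Since $p^Tq=\bar y^Tw^*\ge0$, (7) forces $p^Tq=0$ and $\bar y^Tr>0$. As $\bar y^Ts=-\bar y^Tw^0\le0$, we get $\bar y^T\tilde a>0$. By (6), $a^Tg^k>0$.

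By Lemma 1(b), $\tilde g^k$ is nonnegative and has the same support as $\bar y$. Hence $(\tilde g^k)^Tw^*=0$. Also $\pi(g^k)=0$. So $w^*+\tau g^k\in S$ for all $\tau\ge0$, contradicting $\sigma<\infty$.

*Step 2: for $0<t\le1$, the function $a^Tw$ is constant on $S(q(t))$.* Let $J$ be a transversal describing $S(q(t))$ as in (3). Let $I\subseteq J$ index a maximal independent set of columns, and extend $I$ to a basis $B$. Then $B\cap J=I$, so

$$J\setminus I=\{k':k\in B\setminus I\}.$$

Let $k\in B\setminus I$. Both $q(t)$ and the column $H_{k'}$ lie in the span of $H_I$. Hence $(B,k)$ is singular and $p^Tq(t)=0$. By (7), $\bar y^Tr=0$. The choice of $\theta$ and (6) now give $a^Tg^k=0$.

The difference of two points of $S(q(t))$ lies in $\ker H$ and is supported on $J$. It is therefore a combination of these vectors $g^k$, which proves the claim. Denote the constant value by $f(t)$.

*Step 3: a bound on $f(1)$.* For a basis $B$, let $w^B(t)$ be the vector supported on $B$ with $Hw^B(t)=q(t)$. It is affine in $t$, and it is nonnegative on a closed, possibly empty, interval. By Step 1, these finitely many intervals cover $[0,1]$. By Step 2, $f$ is continuous and piecewise affine on $(0,1]$. One of the intervals contains $[0,t_0]$ for some $t_0>0$, so $f(0+)\le\sigma$.

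Let $\dot w$ be the derivative of $w^B(t)$. The vector $\dot w+r$ lies in $\ker H$ and agrees with $r$ outside $B$. Hence $\dot w_i=-r_i+\sum_{k\in B}m_{ik}r_{k'}$ for $i\in B$, and

$$a^T\dot w=\sum_{i\in B}a_i\Big(-s_i+\sum_{k\in B}m_{ik}s_{k'}\Big)-\theta\pi(a)+\theta\sum_{i,k\in B}m_{ik}a_ia_k.$$

The first sum is at most $\eta R$. The last sum is at most $\rho$ for a signed coordinate vector. In the positive semidefinite case it is a convex function of $a$, so the same bound holds on the whole $\ell_1$-ball. Integrating, we obtain

$$f(1)\le\sigma+\eta R+\rho\theta-\theta\pi(a).\tag{8}$$

*Step 4: comparison with $w^0$.* Take $w^1\in S(q(1))$ and put $e=w^0-w^1$. Then $g=e-\theta\tilde a$ lies in $\ker H$. Since both points are nonnegative and $w^1$ is complementary, $e_ie_{i'}\le w^0_iw^0_{i'}$ for all $i$.

If $M$ is positive semidefinite, then

$$0\le\pi(g)\le\varepsilon-\theta a^Te+\theta^2\pi(a).$$

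If $a$ is a signed coordinate vector, then $\pi(a)=0$, and the products of $g$ are those of $e$ with $\theta a^Te$ subtracted from one of them. Since $\varphi$ is increasing and subadditive, (2) gives $0\le h\varepsilon+\varphi(-\theta a^Te)$. In both cases

$$a^Tw^0-f(1)=a^Te\le\frac{h\varepsilon}\theta+\theta\pi(a).$$

Adding (8) cancels the terms $\theta\pi(a)$. Taking the infimum over $\theta$ proves (5). □

The distance bound now follows by separation.

**Theorem 3.** *Let $w^0\ge0$ and $\gamma R<1$.*

(a) *For each $j$ there is a solution $w^*$ with $|w^*_j-w^0_j|\le D$. If $w^0$ is feasible, then $D\le\psi(h\Delta\varepsilon)$.*

(b) *If $M$ is positive semidefinite, there is a solution $w^*$ with $\|w^*-w^0\|_\infty\le D$. If also $w^0$ is feasible, then $D\le\sqrt\Delta\,\psi(\varepsilon)$.*

(c) *If $M$ is skew-symmetric, then $D\le\gamma\big(R+\varepsilon/(1-\gamma R)\big)$. If also $w^0$ is feasible, then $D\le\sqrt\Delta\,\varepsilon$.*

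**Proof.** By (3), the projection of $S$ on a coordinate is a closed interval, and $S+[-D,D]^{2n}$ is closed and convex. If $w^0_j$ were farther than $D$ from that interval, (5) would fail for a signed coordinate vector. If $w^0$ were outside that convex set, (5) would fail for some $a$ with $\|a\|_1=1$.

For the estimates of $D$, use Lemma 1(c) and the identity $\psi(t)=\inf_{0<\tau<1}(t/\tau+\tau)$. Take $\theta=\tau/\Delta$ in (a) and $\theta=\tau/\sqrt\Delta$ in (b). In (c), let $\theta$ tend to $1/\gamma-R$. □

For principally unimodular matrices this gives rounding rules.

**Corollary 4.** *Let $\Delta=1$, $w^0\ge0$ and $R<1$.*

(a) *If $m$ is an integer with $|w^0_j-m|<1-D$, then some integral solution has $w^*_j=m$.*

(b) *If $D<\frac12$, every coordinate that is constant on $S$ is found by rounding $w^0_j$ to the nearest integer. For feasible $w^0$ it suffices that $\varepsilon<1/(16h)$, or that $M$ is skew-symmetric and $\varepsilon<\frac12$.*

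(c) *If $M$ is positive semidefinite and $d=\dim S$, then a single integral solution $w^*$ has $w^*_j=m$ for all $j$ and all integers $m$ with $|w^0_j-m|<1/(1+d)-D$.*

**Proof.** For $\bar w\in S$, consider the polytope $\{w\in S:\lfloor\bar w\rfloor\le w\le\lceil\bar w\rceil\}$. Let $I$ index the nonintegral coordinates of one of its vertices $w$. By (3), $I$ contains no complementary pair and the columns of $H_I$ are independent. So $I$ lies in a basis $B$. Both $H_B^{-1}$ and $H_Iw_I$ are integral, and hence $I=\emptyset$. By Carathéodory's theorem, as in [15], $\bar w$ is a convex combination of at most $1+\dim S$ integral solutions in this polytope.

For (a), take $\bar w$ from Theorem 3(a). Then $|\bar w_j-m|<1$, so one of these solutions has $j$th coordinate $m$. Part (b) follows from (a) and Theorem 3.

For (c), take $\bar w$ from Theorem 3(b), and let $w^*$ have the largest weight in the combination. Then $\|w^*-\bar w\|_\infty\le d/(1+d)$. So $|w^*_j-m|<1$ for the stated $j$ and $m$. □

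For (P) and (D), take $x^0$ feasible and $z^0$ optimal. Then $D=c^Tx^0-v^*$, where $v^*$ is the optimal value, and (a) and (b) give Theorem 2 and Corollary 3 of [15].

For linear programs, part (c) can be strengthened. The case $R_P=R_D=0$, $D_P<1$ of the next theorem gives Theorem 4 of [15].

**Theorem 5.** *Consider* (P) *and* (D), *with integral data and $A$ unimodular. Let $x^0,z^0\ge0$. Let $R_P$ and $R_D$ be their $\ell_1$-distances from $\{x:Ax=b\}$ and from the set of vectors $c-A^Ty$, respectively. Suppose that $R_P<1$ and $R_D<1$, and put*

$$\varepsilon=(x^0)^Tz^0,\qquad D_P=R_P+\frac{\varepsilon}{1-R_D}.$$

*Then* (P) *has an integral optimal solution $x^*$ with*

$$\|x^*-x^0\|_\infty\le\max\Big\{D_P,\ 1-\frac{1-D_P}{1+d}\Big\},\tag{9}$$

*where $d$ is the dimension of the optimal set of* (P).

**Proof.** *Step 1: an optimal dual solution.* Let $g\in\ker A$ be a $\{0,\pm1\}$-vector, with positive part $g^+$. Then $c^Tg\le(z^0)^Tg^++R_D$. Since $c^Tg$ is either nonpositive or at least 1,

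$$(1-R_D)\,c^Tg\le(z^0)^Tg^+.$$

By (F2) and (F3), this inequality extends to all $g\in\ker A$. In particular, $c^T(x^0-x)\le\varepsilon/(1-R_D)$ whenever $x\ge0$ and $Ax=Ax^0$.

The program with right-hand side $Ax^0$ is thus feasible and bounded. Let $I$ be an optimal basis for it. The dual slack $z\ge0$ of this basis is integral, and $z^Tx^0\le\varepsilon/(1-R_D)$.

Write $b=A(x^0+s)$ with $\|s\|_1=R_P$. The entries of $A_I^{-1}A$ lie in $\{0,\pm1\}$, so each entry of the integral vector $A_I^{-1}b$ exceeds $-1$. Thus $I$ is also optimal for (P), and $z$ is optimal for (D).

Let $\hat x$ be an optimal vertex of (P). Let $Z$ index the coordinates that vanish on the whole optimal set, and let $C$ be its complement. Then $z_C=0$. The optimal set consists of the nonnegative points of $\hat x+V$, where

$$V=\{g\in\ker A:g_Z=0\},\qquad\dim V=d.$$

*Step 2: every elementary $\{0,\pm1\}$-vector $a\in V^\perp$ satisfies*

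$$a^T\hat x\le a^Tx^0+D_P.\tag{10}$$

The space $V^\perp$ is the product of the row space of $A_C$ and $\mathbb R^Z$. So either $a_Z=0$, or $a$ is a signed coordinate vector supported in $Z$. It suffices to find $\hat a$ in the row space of $A$ with

$$\hat a_C=a_C,\qquad -1\le\hat a_j\le\min\{1,a_j+z_j\}\quad(j\in Z),$$

because then

$$a^T\hat x=\hat a^T\hat x=\hat a^T(x^0+s)\le a^Tx^0+z^Tx^0+R_P.$$

Apply (F2) in $\mathbb R^Z$. Such an $\hat a$ exists provided that

$$-a_C^Tg_C\le\sum_{j\in Z,\ g_j>0}g_j\min\{1,a_j+z_j\}+\sum_{j\in Z,\ g_j<0}|g_j|\tag{11}$$

whenever $g\in\ker A$ and $g_Z$ is elementary in the projection of $\ker A$ on $Z$. Both sides depend only on $g_Z$.

If $a_C\ne0$, the columns of $A_C$ outside its support have rank one less than $A_C$. So in every case there is a maximal independent set of columns of $A_C$ that meets the support of $a$ at most once. Choose $g_C$ supported on this set. Then $g$ is elementary in $\ker A$, and we scale it to be a $\{0,\pm1\}$-vector. The left side of (11) is now at most 1.

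Some $j\in Z$ has either $g_j=-1$, or $g_j=1$ and $z_j\ge1$. Otherwise $g_Z\ge0$ and $c^Tg=z^Tg=0$. A short step along $g$ from an optimal solution that is positive on $C$ would then contradict the definition of $Z$.

If $a_Z=0$, this index contributes 1 to the right side of (11), and no term is negative. If $a$ is supported on $k\in Z$, the left side is 0. A negative term then occurs only if $a_k=-1$, $z_k=0$ and $g_k=1$. It equals $-1$ and is offset by the index $j\ne k$. This proves (11), and hence (10).

*Step 3: rounding.* If $d=0$, every signed coordinate vector is elementary in $V^\perp$, and (10) gives (9) with $x^*=\hat x$. Let $d\ge1$, and let $\mu\ge\frac12$ be the right side of (9). The box $Q$ given by

$$\max\{0,\lceil x^0_j-\mu\rceil\}\le x_j\le\lfloor x^0_j+\mu\rfloor$$

is nonempty. Let $a$ be as in Step 2, and let $x$ be a vertex of $Q$ that maximizes $a^Tx$. Let $\ell$ count the indices with $a_j=1$, or with $a_j=-1$ and $x_j>0$. As $V^\perp$ has codimension $d$, the vector $a$ has at most $d+1$ nonzero entries, so $\ell\le d+1$.

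If $\ell=0$, then $a\le0$ and $a^T\hat x\le0=a^Tx$. Suppose $\ell\ge1$. The counted indices have $a_jx_j>a_jx^0_j+\mu-1$, and the others have $a_jx_j\ge a_jx^0_j$. The definition of $\mu$ gives $\ell(\mu-1)\ge D_P-1$. Hence

$$a^Tx>a^Tx^0+D_P-1\ge a^T\hat x-1.$$

Both $a^Tx$ and $a^T\hat x$ are integers, so again $a^T\hat x\le a^Tx$. By (F2), $Q$ meets $\hat x+V$. Any vertex of the intersection is optimal, and it is integral by (F3). □

We next show how far these bounds are best possible.

**Theorem 6.** (a) *Fix an integral positive semidefinite $M$ and $\varepsilon>0$. Let $E$ be the supremum of the maximum-norm distance from $w^0$ to $S(q)$, over all integral $q$ and all feasible $w^0$ with gap $\varepsilon$. Then*

$$\max\{\gamma\varepsilon,\sqrt{\rho\varepsilon}\}\le E\le2\max\{\gamma\varepsilon,\sqrt{\rho\varepsilon}\}.$$

*If $M$ is skew-symmetric, then $E=\gamma\varepsilon$.*

(b) *For every square integer $\Delta\ge1$ and every $\varepsilon>0$, each bound in (1) is attained by some instance. In Corollary 4(b), the gap threshold $\frac12$ cannot be increased, and neither can $1/(16h)$ when $h$ is a square integer.*

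(c) *For every $d$ and $0<\varepsilon\le1/(1+d)$, Corollary 4(c) fails with "$\le$" in place of "$<$", even for skew-symmetric $M$ and feasible $w^0$.*

(d) *For all $d$, $\varepsilon\ge0$ and $R_P,R_D\in[0,1)$, some instance attains the bound (9).*

**Proof.** (a) For the upper bound, let $\theta$ tend to $\min\{1/\gamma,\sqrt{\varepsilon/\rho}\}$ in (4), reading $1/0$ as $\infty$. If $\rho=0$, this gives $E\le\gamma\varepsilon$.

For the lower bound, fix $(B,k)$ and $t>0$. If $m_{kk}>0$, start with $q=0$. If $m_{kk}=0$, start with an integral $q$ such that $p^Tq=1$. The basic solution $w^*$ then has $w^*_k=0$ or $w^*_k=1/\lambda$, respectively. Add a large integer multiple of $\sum_{i\in B\setminus\{k\}}H_i$ to $q$. This makes the other basic coordinates positive and makes $w^0=w^*+tg^k$ feasible. The gap of $w^0$ is $t(w^*_k+tm_{kk})$.

Every solution vanishes at $i'$ for $i\in B\setminus\{k\}$, so it has the form $w^*+\tau g^k$ with $\tau\ge0$. The formula for the gap forces $\tau=0$. Thus $w^*$ is the only solution.

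In the singular case, $t=\lambda\varepsilon$ gives gap $\varepsilon$ and, by Lemma 1(b), distance $\varepsilon\|\bar y\|_\infty$. Otherwise $t=\sqrt{\varepsilon/m_{kk}}$ gives gap $\varepsilon$ and distance at least $\sqrt{m_{kk}\varepsilon}$.

(b) For a positive integer $N$, let

$$M_1=\begin{pmatrix}1&0&0\\2N&N^2&N\\0&-N&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&N\\-N&0\end{pmatrix},\qquad M_3=\begin{pmatrix}1&0\\2N&1\end{pmatrix}.$$

The matrix $M_1$ is positive semidefinite with $\Delta=N^2$. For $q=(0,0,1)$ the gap is $(u_1+Nu_2)^2+u_3$, so the only solution has $u=0$. Put $\tau=\min\{1,\sqrt\varepsilon\}$. The point $u=(\tau,0,\varepsilon-\tau^2)$ is feasible, has gap $\varepsilon$, and has $v_2=N\psi(\varepsilon)$.

The matrix $M_2$ has $\Delta=N^2$ and $\gamma=N$, so the construction in (a) gives distance $N\varepsilon$ from a unique solution. The case $N=1$ settles the threshold $\frac12$.

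The matrix $M_3$ has $\Delta=1$. It satisfies (2) with $h=N^2$, because the sum in (2) is at least $(Ng_1+g_2)^2$. For $q=0$ the only solution is $0$, while $u=(\sqrt\varepsilon,0)$ has gap $\varepsilon$ and $v_2=2\sqrt{h\varepsilon}$.

(c) Take complementary pairs $(\alpha_i,\alpha'_i)$ and $(\beta_i,\beta'_i)$ for $i=0,\dots,d$. With $\xi=\alpha_0+\beta_0$, impose

$$\alpha_i+\beta_i=\beta'_i-\alpha'_i=\xi\quad\text{for all } i,\qquad\sum_i(\beta'_i-\alpha_i)=1.$$

Solving in terms of $\alpha_0,\dots,\alpha_d,\beta_0,\beta'_1,\dots,\beta'_d$ gives an (LCP) with integral data. Its gap equals the linear function $\xi$, so $M$ is skew-symmetric.

To see that $\Delta=1$, call $i$ *special* for a transversal if the two variables left out at $i$ are $\{\alpha_i,\beta_i\}$ or $\{\alpha'_i,\beta'_i\}$. Set all left-out variables to zero in the homogeneous system. A nonspecial index then has $\beta'_i-\alpha_i=0$ for any $\xi$. A special index forces $\xi=0$ and leaves $\beta'_i-\alpha_i$ free. So a basis has exactly one special index.

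Integral values of the nonbasic variables then determine, in turn, integral values of $\xi$, of the nonspecial variables, and of the special ones. Hence $H_B^{-1}H$ is integral. It contains $H_B^{-1}$, so $|\det H_B|=1$.

The solutions are given by $\alpha=\beta=0$, $\alpha'=\beta'\ge0$ and $\sum_i\alpha'_i=1$. They form a simplex of dimension $d$. The point

$$\alpha_i=0,\qquad\beta_i=\varepsilon,\qquad\beta'_i=\frac1{1+d},\qquad\alpha'_i=\frac1{1+d}-\varepsilon$$

is feasible with $D=\varepsilon$, but no solution has $\alpha'=0$.

(d) Minimize $x_0$ subject to $x_0+x_1+\dots+x_{d+1}=b$ and $x\ge0$. Take

$$z^0=(1-R_D,0,\dots,0),\qquad x^0_0=\frac\varepsilon{1-R_D},\qquad x^0_j=\frac{b-D_P}{1+d}\quad(j\ge1).$$

This pair has the prescribed $\varepsilon$, $R_P$ and $R_D$. If $D_P<1$, let $b=1$. Every integral optimum has $x_j=1$ for some $j\ge1$, so (9) is attained.

If $D_P\ge1$, use the construction with $d=0$ and an integer $b\ge D_P$. The distance to the optimum is $D_P$. To obtain any larger $d$, append an independent simplex of zero cost, with $x^0$ at one of its vertices and $z^0=0$ there. □

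Finally, we show that the principal minors can be exponentially smaller than the quantities used in [5, 10].

**Example 7.** Let $n=3m+1$. Put $M_{ij}=\operatorname{sign}(j-i)$ if $|j-i|\le4$, and $M_{ij}=0$ otherwise. Bouchet [1] proved that the signed crossing matrix of a family of oriented chords of a circle has all principal minors in $\{0,1\}$. Our matrix arises from the chords directed from $i$ to $i+\frac92$ along a line closed into a circle. Hence $\Delta=1$.

The submatrix with rows $3,6,\dots,3m$ and columns $4,7,\dots,3m+1$ is tridiagonal, with diagonals $-1,1,1$. Its determinant is the Fibonacci number $F_{m+1}$. Moreover, up to scaling, exactly one nonzero $u$ supported on $\{1,4,\dots,3m+1\}$ has $(Mu)_{3i}=0$ for $i=1,\dots,m$. It satisfies $u_1=F_{m+1}u_n$.

Thus $(u,Mu)$ is elementary in $\ker H$. The circuit imbalance of $H$, which is the largest absolute ratio of two nonzero entries of an elementary vector, is therefore at least $F_{m+1}$. Nevertheless, for every integral $q$, a feasible point with gap $\varepsilon$ lies within $\varepsilon$ of a solution.

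## 4. Concluding remarks

For integral data with $\Delta=1$ and a unique solution, a feasible interior point method may stop and round once the gap is below $\frac12$ in the skew-symmetric case, or below $\frac1{16}$ in the positive semidefinite case. No centrality condition is needed, and neither constant can be increased. By Theorem 6(c), the simultaneous rounding threshold $(1-\varepsilon)/(1+d)$ of [15] does not extend to all skew-symmetric matrices with $\Delta=1$. For that class the correct threshold is $1/(1+d)-\varepsilon$.

Two questions remain open. For $P_*(\kappa)$-matrices that are not positive semidefinite, we have not shown that a single solution satisfies Theorem 3(a) for all coordinates when there are several solutions. We have also determined the exact dependence on the residuals only for unimodular linear programs.
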